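# Anonymous Stochastic Routing under Action-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent travels to a secret goal in a network, each of her steps fails with a fixed probability, and an adversary who sees the trajectory guesses the goal. Erturk and Xu showed, for several networks, that failures cost only an additive delay if a failed step lands on a uniformly random neighbor. They asked what happens when the landing point depends on the intended step. We answer this for large complete graphs and arbitrary action-dependent noise of bounded density. As the delay budget grows, the cost of uncertainty vanishes, stays of constant order, or grows linearly, and two linear conditions on the transition matrix decide which. When the uniform law is a mixture of the rows of that matrix, the cost is asymptotically at most a multiple of the χ²-information in a failed step, with a sharp coefficient. We also find the exact leading constant of the trade-off on dense networks with bounded noise density and boundedly many types of states, and prove the corresponding lower bound on every network. The upper bounds come from a strategy that water-fills a likelihood ratio.

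*Keywords:* anonymity, stochastic routing, Markov decision process, information leakage, fluid scheduling.

## 1. Introduction

An observer who records a route can often tell whom it was meant to serve. Visiting decoys protects the recipient but takes time. Tsitsiklis and Xu (2018) quantified this trade-off for an agent with perfect control, and Erturk and Xu (2019) introduced a model in which her steps can fail.

Informally, an agent must reach a goal drawn uniformly from the vertices of a graph. Each step fails with probability $\varepsilon$, and she then lands on a random neighbor. An adversary sees where she goes but not where she aims. Her **delay** is the expected time to reach the goal, and her **prediction risk** is the probability that the adversary names it. The least risk $\mathcal Q(w)$ achievable with delay $w$ is at least $1/(2w-1)$. We define the **cost of uncertainty** $\Gamma(w)\ge0$ by
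$$\mathcal Q(w)=\frac1{2w-1-\Gamma(w)}.$$

Erturk and Xu found that $\Gamma(w)$ is bounded on large complete graphs, dense random graphs and certain designed graphs. The noise can be harnessed, because a vertex reached by accident is as good a decoy as one chosen on purpose. Their analysis needs a failed step to be uniform over the neighbors. They proposed the study of noise that depends on the state and the action, identified dependence on the action as the hard part, and asked whether it makes the cost multiplicative. This paper takes up that question.

### 1.1 Why does dependence on the action matter?

On a large complete graph, the agent must aim at her goal about $1/(1-\varepsilon)$ times. Under uniform noise, the failed attempts leave no trace. Under action-dependent noise, each of them puts a sample from a goal-specific distribution into the trajectory, and the adversary can test every visited vertex against these samples. Decoys now need to come with similar evidence.

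Flattening the distribution of the arrival time, as the Water-Filling Strategy of Erturk and Xu does, is therefore no longer enough. Our agent tracks the evidence that she has leaked and lets it determine when to try again.

### 1.2 Summary of Main Results

The noise has *bounded density* if a failed step lands on any given vertex with probability $O(1/n)$, where $n$ is the number of vertices. In asymptotic statements, $n$ grows first and $w$ second.

**1. Three regimes** (Theorem 1). Consider complete graphs with action-dependent noise of bounded density. The cost is linear in $w$ if the agent cannot make her next position nearly uniform. Otherwise the cost is bounded, however heavy the dependence on the action. It then tends to zero if the transition matrix has a bounded inverse, and stays positive if the matrix is asymptotically singular.

**2. The size of the additive cost** (Theorem 2). Suppose that the agent can make her next position on a complete graph exactly uniform. Then the cost is asymptotically at most $\Lambda$, which is $\varepsilon^2/(1-\varepsilon)^2$ times the average χ²-divergence of a failed step from the uniform law. The bound is attained. At high noise levels and budgets far below $\Lambda$, harnessing can be impossible.

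**3. General networks** (Theorem 3). On every network, $\mathcal Q(w)$ is at least about $\kappa/w$ for large $w$, where $\kappa$ is the value of a fluid scheduling problem. This constant is exact on dense networks with bounded noise density and boundedly many types of states. As a consequence, even under uniform noise, adding edges can turn an additive cost into a multiplicative one (Corollary 1).

### 1.3 Motivating Examples

In a messaging network, a packet for an unavailable user may be diverted to other users of the same server. In logistics, a truck that cannot reach an address may be diverted to an adjacent district. In both cases the failure says something about the intended destination, and the available moves depend on the current server or district.

## 2. Model: Routing with Markovian Noise

**Primitives.** Let $G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices and neighborhoods $\mathcal N(x)$. Loops are allowed, and complete graphs have all loops. The goal $D$ has the uniform law $\pi$. Fix $\varepsilon\in(0,1)$ and write $s=1-\varepsilon$.

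The agent starts at a fixed vertex $X_0$. If she takes action $a\in\mathcal N(x)$ in state $x$, her next state has law
$$P(y\mid x,a)=s\,\mathbf 1\{y=a\}+\varepsilon F(y\mid x,a).$$
The *noise law* $F(\cdot\mid x,a)$ is any distribution on $\mathcal N(x)$. Erturk and Xu take it to be uniform. A law is *feasible at $x$* if it is a mixture of the laws $P(\cdot\mid x,a)$. A kernel is feasible if each of its rows is.

**Strategies and risk.** Actions may depend on $D$, on the past and on private randomness. Let $T=\inf\{t\ge1:X_t=D\}$. The delay is $\mathbb ET$. The adversary knows the strategy and sees the whole infinite trajectory; we omit the finite horizon that Erturk and Xu use as a technical device. The risk of a strategy is the adversary's largest probability of guessing $D$, and $\mathcal Q(w)$ is the infimum of the risk over strategies with delay at most $w$.

Let $H$ be the maximum, over starting points and goals, of the least achievable expected value of $T$. We consider budgets $w\ge H$. On a complete graph, $H\le1/s$.

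A positive integer random variable $Y$ whose point probabilities are at most $q$ satisfies
$$\mathbb EY\ge\tfrac12(1+1/q). \tag{1}$$
Indeed, subtracting an independent uniform variable on $(0,1)$ gives a nonnegative variable with density at most $q$. Since the adversary can guess $X_t$ for any fixed $t$, it follows that $\Gamma(w)\ge0$.

**Stationary laws.** Let $\mathcal M$ be the set of stationary laws of feasible kernels. It is a polytope: it consists of the state marginals of the probability vectors $f(x,a)$ satisfying
$$\sum_af(y,a)=\sum_{x,a}f(x,a)P(y\mid x,a)\quad\text{for all }y. \tag{2}$$
Define
$$\Delta=\min_{m\in\mathcal M}\|m-\pi\|_{\rm TV},\qquad 
\kappa=\inf\int_0^\infty\sum_y\Big(\frac1n-\int_0^tm_v(y)\,dv\Big)_+dt,$$
where the infimum is over measurable paths $v\mapsto m_v\in\mathcal M$. Thus $\kappa$ is the least holding cost of draining the fluid $\pi$ with service rates in $\mathcal M$.

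**Definition 1.** A network is *$(B,r)$-dense* if $F\le B/n$ and any two vertices, equal or not, are joined by at least $n^{r-1}/B$ walks of length $r$. It is a *$(B,r)$-site network* if, in addition, $\mathcal V$ is partitioned into sites of size at least $n/B$ such that $\mathcal N(x)$ and $F(\cdot\mid x,a)$ depend on $x$ only through its site.

Dependence on the action is unrestricted, even within a site. In a dense network all degrees are at least $n/B$, and $H\le r/s^r$.

### 2.1 Notation

We write $m(\phi)=\sum_ym(y)\phi(y)$, $|v|$ for the total mass of a nonnegative vector, and $\mathbf 1_d$ for the point mass at $d$. The history $(X_0,\dots,X_t)$ is $\mathcal H_t$. We put $z_0=1/s-1/2$. The symbol $o(1)$ refers to $n\to\infty$ with the other parameters fixed. Positive constants $c,C$ may change from line to line. They never depend on $n$, $w$ or the anonymity level $k$ introduced below.

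## 3. Main Results

The first two theorems concern the complete graph with *action-dependent noise* $F(y\mid a)$. Here $P=sI+\varepsilon F$ is a square matrix and $\mathcal M$ is the convex hull of its rows. In particular, $\Delta=0$ if $F$ is doubly stochastic. Define
$$\sigma=\min_{\|f\|_\infty=1}\|Pf\|_\infty,\qquad
\Lambda=\frac{\varepsilon^2}{s^2}\cdot\frac1n\sum_a\chi^2\big(F(\cdot\mid a)\,\|\,\pi\big),$$
where $\chi^2(\mu\|m)=\sum_y\mu(y)^2/m(y)-1$. A small $\sigma$ means that some statistic of the next state has mean close to zero whatever the agent does.

**Theorem 1.** *Fix $\varepsilon$ and $B$. Consider a sequence of complete graphs, $n\to\infty$, with action-dependent noise $F\le B/n$. In each case below there is a constant $C$ such that the bounds hold for all large $w$, once $n$ is large enough in terms of $w$.*

*(a) If $\Delta\to0$ and $\liminf\sigma>0$, then $\Gamma(w)\le Cw^{-1/3}$. If also $F$ is doubly stochastic, then $\Gamma(w)\le C/w$.*

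*(b) If $\Delta\to0$ and $\sigma\to0$, then $1/C\le\Gamma(w)\le C$.*

*(c) If $\liminf\Delta>0$, then $w/C\le\Gamma(w)\le2w$.*

Every sequence has a subsequence in one of these cases, so no other growth rate, such as $\sqrt w$, occurs. Since $\sigma\ge1-2\varepsilon$, case (b) requires $\varepsilon\ge1/2$.

The next theorem is non-asymptotic and needs no bound on the density.

**Theorem 2.** *Consider a complete graph with action-dependent noise.*

*(a) If $\Delta=0$ and $w\ge\Lambda/2+1/s$, then*
$$\mathcal Q(w)\le\Big(2w-1-\Lambda-\frac{2z_0^2}{2w-1-\Lambda}\Big)^{-1}+\frac{3w}{\sqrt n}.$$

*(b) Let $J\ge2$ divide $n$, and let $\varepsilon=1-1/J$. There is a doubly stochastic $F$ with $\Lambda=J-1$ and $\mathcal Q(w)\ge1/(2w-1-\Lambda)$.*

*(c) Let $J\ge2$ divide $n$, and let $\varepsilon\ge1/2$. There is a doubly stochastic $F$ with $\Lambda=J-1$ such that, whenever $n\ge64Jw$,*
$$w\,\mathcal Q(w)\ge\frac{2^{-11}}{1-\varepsilon+w/(\Lambda+1)}.$$

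Part (b) shows that the coefficient of $\Lambda$ in (a) is sharp. Part (c) shows that, at high noise levels, a budget of order $\Lambda$ can be necessary for harnessing. For $w\le s\Lambda$ the risk in that example is at least of order $1/(sw)$, which is what the agent gets by following a path chosen in advance.

We now allow any topology and dependence on the state.

**Theorem 3.** *(a) On every network and for every noise law, $\kappa\ge\frac12+\Delta^2$, with $\kappa=\frac12$ if $\Delta=0$. Moreover,*
$$\mathcal Q(w)\ge\frac\kappa w\Big(1-4(H^2/w)^{1/3}\Big).$$

*(b) Fix $\varepsilon,B,r$ and $\eta>0$. For all large $w$, once $n$ is large enough in terms of $w$, every $(B,r)$-site network satisfies $|w\,\mathcal Q(w)-\kappa|\le\eta$.*

*(c) Fix $\varepsilon,B,r$, and consider a sequence of $(B,r)$-dense networks satisfying one of the following conditions.*

1. *They are site networks, $F\ge1/(Bn)$ on neighborhoods, and $\Delta\to0$.*
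2. *They have feasible kernels with entries in $[1/(Bn),B/n]$ on edges, whose stationary laws $m$ satisfy $\|m-\pi\|_{\rm TV}\to0$.*

*Then $\Gamma(w)\le C$ for all large $w$, once $n$ is large enough in terms of $w$.*

For site networks with noise density bounded above and below, the cost is therefore additive exactly when the prior of the goal is asymptotically stationary under some policy. Condition 2 holds with high probability for dense Erdős–Rényi graphs with uniform noise.

The criterion also applies to the original model. Fix a connected non-bipartite graph, with loops allowed. A *blow-up* replaces its vertices by sites with fixed positive proportions of the $n$ vertices, and joins adjacent sites completely.

**Corollary 1.** *Consider large blow-ups with uniform noise, and large $w$. If*
$$|S|\le(1-\varepsilon)|\mathcal N(S)|+\varepsilon\sum_x\frac{|\mathcal N(x)\cap S|}{|\mathcal N(x)|}\quad\text{for all }S\subseteq\mathcal V, \tag{3}$$
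*then $\Gamma(w)\le C$. Otherwise $\Gamma(w)\ge w/C$. Condition (3) holds at every noise level if and only if the blow-up is regular.*

For example, the balanced complete tripartite graph has an additive cost at every noise level. Now add all edges and loops inside one part, and let $S$ be the union of the other two parts. Then (3) reads $2/3\le1-4\varepsilon/9$, which fails for $\varepsilon>3/4$. Erturk and Xu asked whether a denser network always helps the agent. It does not, even to first order.

## 4. Related Work

The closest work is that of Erturk and Xu (2019), which builds on the Goal Prediction Game of Tsitsiklis and Xu (2018). The model, noise harnessing and the mixing of goal attempts with random steps are theirs. With uniform noise the dynamics are the biased random walks of Azar et al. (1996); see Bukh and Dubroff (2026) for recent results on their cover times. Karabag et al. (2018) and Suttle et al. (2025) compute policies that hide information in Markov decision processes under other criteria. We know of no earlier characterization of the delay–risk trade-off under action-dependent noise.

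Convex hulls of output laws and χ²-divergences also govern covert communication (Wang et al., 2016; Bloch, 2016). Covert control is studied by Santi et al. (2025) and in arXiv:2612.48345. Those problems concern hiding a deviation from a prescribed behavior. Our agent chooses the reference behavior, and must visit the vertex that she wants to hide.

Several of our tools have precedents. Bounding a guessing probability by a common dominating measure is the idea behind maximal leakage (Braun et al., 2009; Issa et al., 2020). Spending probability mass greedily under a cap resembles the filling scheme (Rost, 1971) and greedy rejection sampling (Harsha et al., 2010). The constant $\kappa$ is the value of a fluid problem of the kind studied by Chen and Yao (1993), and our quadratic Lyapunov arguments follow standard practice in queueing theory.

## 5. Likelihood Water-Filling Strategies

A *cover* is a sequence of feasible kernels $\nu_0,\nu_1,\dots$, positive on all edges and independent of the goal. Let $\mathbb P_\nu$ be the law of the resulting chain.

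Fix $k\ge1$. A *ledger* for a goal $d$ is a pair of nonnegative processes $(Z_t,u_t)$, determined by $\mathcal H_t$, such that $Z_0=k$, $u_t\le n\nu_t(X_t,d)$, and
$$Z_{t+1}(y)\,\nu_t(X_t,y)+u_t\mathbf 1\{y=d\}=Z_t\,\mu_t(y) \tag{4}$$
for some law $\mu_t$ feasible at $X_t$. Here $Z_{t+1}(y)$ is the value of $Z_{t+1}$ when $X_{t+1}=y$. Summing over $y$ gives $\mathbb E_\nu[Z_{t+1}\mid\mathcal H_t]=Z_t-u_t$. The ledger is defined at all times, including after a visit to $d$.

**Definition 2 (Likelihood Water-Filling Strategy).** Fix a cover and a ledger for each goal. Let $\tau=\inf\{t:Z_t>\sqrt n\}$.

1. While $t<\min(T,\tau)$, the agent draws her next state from $\mu_t$.
2. If $T\le\tau$, she follows the cover from time $T$ on.
3. If $\tau<T$, she goes to her goal as fast as possible from time $\tau$ on.

We mostly use the following *standard step*. Given an *offer* $g_t(x)\in[0,n\nu_t(x,d)]$, set $u_t=\min\{sZ_t,g_t(X_t)\}$. The agent aims at $d$ with probability $u_t/(sZ_t)$, and otherwise follows the cover. Then (4) holds with
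$$Z_{t+1}=Z_t-u_t+\frac\varepsilon s\,u_t\Big(\frac{F(X_{t+1}\mid X_t,d)}{\nu_t(X_t,X_{t+1})}-1\Big)\ \ge\ Z_t-\frac{u_t}s\ \ge0. \tag{5}$$
If $d\notin\mathcal N(X_t)$, then $u_t=0$ and $Z_{t+1}=Z_t$.

### 5.1 Interpretation

Before arrival, $Z_t/k$ is the likelihood ratio of the trajectory under goal $d$ against the cover. The cap on $u_t$ limits this ratio to about $n/k$ on arrival, after which it stops changing. Against a prior of $1/n$, this gives a risk of about $1/k$.

We can view $Z_t$ as a workload, with $u_t$ units served in each period. The delay is essentially the area under the workload, divided by $k$. For uniform noise on a complete graph, $Z_t=k-t$ until the last few steps, and we recover the attempt probabilities of the Water-Filling Strategy.

Leakage appears in (5) as a term of mean zero. It changes the variance of the workload but not its drift. A walk started at $k$ with drift $-1$ and variance $\Lambda$ per step encloses an expected area of about $k^2/2+k(1+\Lambda)/2$. This is why leakage has an additive cost.

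## 6. Discussion

Several questions remain open. We do not determine the limiting cost in Theorem 1(b) for every noise law. The matching upper bound in Theorem 3(b) uses sites, and we do not know the leading constant when the best stationary policies rely on a sparse set of exceptional edges. Our upper bounds do not cover sparse networks or repeated deliveries. Finally, Corollary 1 disproves monotonicity in the edge set, but does not decide whether the second-order lower bound of Erturk and Xu for complete graphs holds on all graphs.

## 7. Proof Overview

Section 8 reduces risk and delay to properties of the ledger under $\mathbb P_\nu$. We analyze the ledger with an explicit Lyapunov function on complete graphs, and with a concentration argument on dense networks.

Section 9 proves the lower bounds. For Theorem 1(b), a nearly flat posterior would correlate the goal with a statistic that the agent cannot influence. For Theorem 3(a), the adversary uses a dual solution of the fluid problem.

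Both sections use the following lemma, proved in Appendix A.1. For $\phi,\zeta\ge0$, let
$$h(\phi)=\max_{m\in\mathcal M}m(\phi),\qquad\Psi(\zeta)=\int_0^\infty h\big((\zeta-t)_+\big)\,dt.$$

**Lemma 1.** *(a) For any starting point, strategy and $\phi\ge0$, we have $\mathbb E\sum_{t=1}^\ell\phi(X_t)\le(\ell+H)h(\phi)$. Also, $\Psi(\zeta)\ge\|\zeta\|_\infty^2/(2H)$.*

*(b) We have $\kappa=\sup_{\zeta\ge0,\,\zeta\ne0}\pi(\zeta)^2/(4\Psi(\zeta))$ and $\frac12+\Delta^2\le\kappa\le H/2$. If $\Delta=0$, then $\kappa=\frac12$.*

*(c) Let $1/\eta$ be an integer and $I=\eta^{-2}$. There are $m_1,\dots,m_I\in\mathcal M$ and nonnegative vectors with $\pi=v_1+\dots+v_I+v_\infty$, $v_i\le\eta m_i$, and*
$$\sum_{i=1}^Ii\eta|v_i|+I\eta|v_\infty|\le\kappa+\eta.$$

## 8. Proofs of Upper Bounds

### 8.1 Risk and Delay of a Ledger

Let $\mathbb P_d$ be the law of the trajectory given $D=d$. For the ledger of $d$, put $\theta_d=\mathbb E_\nu[Z_\tau;\tau<\infty]/k$.

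**Lemma 2.** *The Likelihood Water-Filling Strategy satisfies*
$$\mathbb E_dT\le\frac1k\,\mathbb E_\nu\sum_{t<\tau}Z_t+H\theta_d.$$
*If these bounds are finite, its risk is at most $(1+n^{-1/2})/k+n^{-1}\sum_d\theta_d$.*

*Proof.* By (4) and induction, the likelihood ratio of $\mathbb P_d$ against $\mathbb P_\nu$ on $\mathcal H_t$ equals $Z_t/k$ on the event $\{t<T,\ t\le\tau\}$. The delay bound follows from
$$\mathbb E_dT\le\sum_{t\ge0}\mathbb P_d(\min(T,\tau)>t)+H\,\mathbb P_d(\tau<T).$$
On $\{T\le\tau,\ T<\infty\}$, the likelihood ratio of the entire trajectory is
$$\frac1k\Big(Z_T+\frac{u_{T-1}}{\nu_{T-1}(X_{T-1},d)}\Big)\le\frac{n+\sqrt n+Z_T\mathbf 1\{T=\tau\}}k.$$
Also, $\mathbb P_d(\tau<T)=\mathbb E_\nu[Z_\tau;\tau<T]/k$. Every guess $\hat D$ therefore satisfies
$$\mathbb P_d(\hat D=d)\le\frac{n+\sqrt n}k\,\mathbb P_\nu(\hat D=d)+\theta_d.$$
Averaging over $d$ proves the risk bound. ∎

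### 8.2 Upper Bounds in Theorems 1 and 2

On the complete graph, we use a cover with independent steps from a positive feasible law $m$. For goal $d$, put
$$g=nm(d),\qquad\Lambda_d=(\varepsilon/s)^2\chi^2\big(F(\cdot\mid d)\,\|\,m\big).$$
A *silent step* has $u_t=g$ and $Z_{t+1}=Z_t-g$. By (4), it is available at $Z_t=z\ge g$ if the law $(1-g/z)m+(g/z)\mathbf 1_d$ is feasible.

**Proposition 1.** *Let $z_1\in[g/s,\infty]$, and suppose that silent steps are available for $z\ge z_1$. Use them there, and use standard steps with offer $g$ elsewhere. Then*
$$\mathbb E_dT\le w_d:=\frac k{2g}+\frac12+\frac{gz_0^2}{2k}+\frac{\Lambda_d}2\min\Big(1,\frac{z_1}k\Big),\qquad\theta_d\le\frac{2gw_d}{\sqrt n}.$$

*Proof.* Define
$$\Phi_0(z)=\frac zs+\frac{(z-gz_0)_+^2}{2g},\qquad\Phi(z)=\Phi_0(z)+\frac{\Lambda_d}2\min(z,z_1).$$
Since $z^2-2az\le(z-a)_+^2\le(z-a)^2$ for $z,a\ge0$,
$$\max\Big(\frac zs,\frac{z^2}{2g}\Big)\le\Phi_0(z)\le\frac{z^2}{2g}+\frac z2+\frac{gz_0^2}2. \tag{6}$$

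Let $Z_t=z$. Both kinds of step have $u_t=u:=\min(sz,g)$. We claim that $\Phi_0(z)-\Phi_0(z-u)\ge z$. If $u=sz$, the linear term alone decreases by $z$. Otherwise $u=g$ and $v:=z-gz_0>0$, and the decrease is at least
$$\frac gs+\frac{v^2-(v-g)^2}{2g}=z.$$

In a standard step, $z<z_1$, and $Z_{t+1}$ has conditional mean $z-u$ and variance $u^2\Lambda_d$. The derivative of $\Phi_0$ is $(1/g)$-Lipschitz, so the variance adds at most $u^2\Lambda_d/(2g)\le u\Lambda_d/2$ to the mean of $\Phi_0$. The last term of $\Phi$ decreases in mean by at least $u\Lambda_d/2$. In a silent step there is no variance, and the last term does not increase. In both cases,
$$\mathbb E_\nu[\Phi(Z_{t+1})\mid\mathcal H_t]\le\Phi(Z_t)-Z_t.$$
Optional stopping and (6) give
$$\mathbb E_\nu\Big[\sum_{t<\tau}Z_t+\Phi(Z_\tau)\mathbf 1\{\tau<\infty\}\Big]\le\Phi(k)\le kw_d.$$
Since $\Phi(Z_\tau)\ge Z_\tau/s\ge HZ_\tau$, Lemma 2 gives the delay bound. Since $\Phi(Z_\tau)\ge Z_\tau\sqrt n/(2g)$, the bound on $\theta_d$ follows. ∎

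**Proof of Theorem 2(a).** Take $m=\pi$ and $z_1=\infty$, so that $g=1$. Let $b=w-(1+\Lambda)/2\ge z_0$ and
$$k=b+\sqrt{b^2-z_0^2}\ \ge\ 2b-z_0^2/b.$$
If $k<1$, the claim is trivial. Otherwise the average of $w_d$ is $k/2+(1+\Lambda)/2+z_0^2/(2k)=w$. By Lemma 2, the risk is at most $1/k+3w/\sqrt n$. ∎

For Theorem 1, we enlarge the model by a fictitious action whose outcome has law exactly $\pi$. Lemma 2 and Proposition 1 apply unchanged. The next lemma is proved in Appendix A.2.

**Lemma 3.** *Suppose that $\Delta\to0$, and fix $w$. If a Likelihood Water-Filling Strategy in the enlarged model has delay at most $w$ and risk at most $q$, then some strategy in the original model has delay at most $w+o(1)$ and risk at most $q+o(1)$.*

**Upper bound in Theorem 1(b).** Apply the preceding construction in the enlarged model, where $\Lambda\le B/s^2$. Then use Lemma 3. ∎

**Proof of Theorem 1(a).** The cover takes a uniformly random real action with probability $\delta$, and the fictitious action otherwise. Thus $m=(1-\delta)\pi+\delta\pi P$. The numbers $g=nm(d)$ have average one, lie in $[s,B]$, and satisfy $|g-1|\le B\delta$. Hence $\Lambda_d\le B/s^3$. The identity $1/g=2-g+(g-1)^2/g$ shows that the average of $1/g$ is at most $1+C\delta^2$.

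To construct silent steps, let $b=\mathbf 1_dP^{-1}$. The entries of this row vector sum to one, and $\|b\|_1\le1/\sigma$. From $sb+\varepsilon bF=\mathbf 1_d$ we get $b(a)\ge-K/n$ for all $a$, where $K=B/(s\sigma)\ge1/s$.

Combine the cover's action distribution, with weight $1-g/z$, and $b$, with weight $g/z$. The result is nonnegative if $(z-g)\delta\ge gK$. Its outcome law is $(1-g/z)m+(g/z)\mathbf 1_d$. We may therefore take $z_1=g(1+K/\delta)$.

Proposition 1 and Lemma 2 give risk at most $1/k+o(1)$ and delay at most
$$\frac{k+1}2+C\Big(k\delta^2+\frac1{k\delta}\Big).$$
Choose $\delta=k^{-2/3}$ and $k=2w-1-C'w^{-1/3}$ with $C'$ large, and apply Lemma 3.

If $F$ is doubly stochastic, choose $\delta=1$. Then $g=1$, the term $k\delta^2$ is absent, and we can take $k=2w-1-C'/w$. ∎

### 8.3 Upper Bounds in Theorem 3

**Proposition 2.** *Consider a $(B,r)$-dense network and a cover with $\nu_t\ge\beta/n$ on edges, where $0<\beta\le1$. Use standard steps with*
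$$g_t(x)=\min\{n\nu_t(x,d),1/\beta\},\qquad\text{and let}\quad O_t(d)=\sum_{j<t}\mathbb E_\nu g_j(X_j).$$
*Then the risk is at most $1/k+Ck/\sqrt n$, and*
$$\mathbb E_dT\le\sum_{t\ge0}\big(1-O_t(d)/k\big)_++C,$$
*where $C$ depends only on $\varepsilon,B,r,\beta$.*

*Proof.* All expectations are under $\mathbb P_\nu$.

*Step 1: mixing.* Every $r$-step transition probability of the cover is at least $\beta^r/(Bn)$. By Doeblin's coupling, the chain forgets its state geometrically fast in total variation. Since $g_t\ge\beta$ on $\mathcal N(d)$ and $|\mathcal N(d)|\ge n/B$,
$$\mathbb P_\nu\big(g_{t+r}(X_{t+r})\ge\beta\mid\mathcal H_t\big)\ge c. \tag{7}$$

*Step 2: a crude bound on the area.* We have $F/\nu_t\le B/\beta$, so (5) gives $|Z_{t+j}-Z_t|\le C\min(Z_t,1)$ for $j\le r+1$. It also gives $sZ_{t+r}\ge sZ_t-\sum_{j=t}^{t+r-1}u_j$, and therefore
$$\sum_{j=t}^{t+r}u_j\ge\min\{sZ_t,\ g_{t+r}(X_{t+r})\}.$$
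By (7), the conditional mean of $Z_{t+r+1}-Z_t$ is at most $-c\min(Z_t,1)$. For a large constant $\lambda$, the conditional mean of $Z^2+\lambda Z$ thus decreases by at least $2cZ_t$ over these $r+1$ steps. Summing over blocks,
$$\mathbb E\Big[\sum_{j\ge t}Z_j\ \Big|\ \mathcal H_t\Big]\le C(Z_t^2+Z_t). \tag{8}$$
The increments of $Z$ are bounded, so $Z_\tau^2\le C\sum_tZ_t$ when $\tau<\infty$. Hence $\theta_d\le Ck/\sqrt n$, and Lemma 2 gives the risk bound. We also have $\theta_d\le1$, since $Z$ is a nonnegative supermartingale.

*Step 3: the main term.* Let $\tilde Z$ follow the recursion in (5) from $k$, with $g_t(X_t)$ in place of $u_t$. This process may become negative. It agrees with $Z$ up to the first time that $sZ_t<1/\beta$. Applying (8) at that stopping time gives
$$\sum_t\mathbb EZ_t\le\sum_t\mathbb E(\tilde Z_t)_++C.$$

Write $O_t=O_t(d)$, so that $\mathbb E\tilde Z_t=k-O_t$. The variable $\tilde Z_t-k$ is a sum of bounded functions of successive transitions. By Step 1, its Doob martingale has bounded increments. Azuma's inequality gives
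$$\mathbb P_\nu(|\tilde Z_t-\mathbb E\tilde Z_t|>x)\le2\exp(-cx^2/t).$$
Integrating this bound from $|k-O_t|$ to infinity yields, for $t\ge1$,
$$\mathbb E(\tilde Z_t)_+\le(k-O_t)_++C\sqrt t\,\exp\big(-c(k-O_t)^2/t\big).$$

Let $t_*$ be the first time with $O_t\ge k$. By (7) and the boundedness of the offers, $t_*\le Ck$ and $|k-O_t|\ge c|t-t_*|-C$. The error terms therefore sum to at most $Ck$ over $t\le2t_*$, and to at most $C$ over $t>2t_*$. Lemma 2 now gives the delay bound. ∎

**Averaging over sites.** Let $\nu^\circ$ be the kernel of uniformly random actions. On edges, $s/n\le\nu^\circ\le B/n$. Its stationary law satisfies $m^\circ\ge c_0/n$, where $c_0=s^r/B$.

Consider a site network with sites $\mathcal V_j$. Let $m$ be stationary for a feasible kernel $\nu^m$. For $\gamma\in[0,1]$, put $m'=(1-\gamma)m+\gamma m^\circ$. Assuming $m'(\mathcal V_j)>0$, define
$$\bar\nu_j=\frac1{m'(\mathcal V_j)}\sum_{x\in\mathcal V_j}\big[(1-\gamma)m(x)\nu^m(x,\cdot)+\gamma m^\circ(x)\nu^\circ(x,\cdot)\big].$$
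This law is feasible throughout $\mathcal V_j$, and $m'$ is stationary for the kernel with these rows. Under $m'$, the mean offer to $d$ is
$$\sum_jm'(\mathcal V_j)\min\{n\bar\nu_j(d),1/\beta\}\ \ge\ \min\Big\{nm'(d),\ \min_j\frac{m'(\mathcal V_j)}\beta\Big\}. \tag{9}$$
By Step 1, using one kernel for $\ell$ periods increases $O_t(d)$ by $\ell$ times the stationary mean offer, up to an error $C$.

**Proof of Theorem 3(c).** Under Condition 1, take $m\in\mathcal M$ closest to $\pi$, $\gamma=0$ and $\beta=\varepsilon/(2B)$. Every feasible kernel is at least $\beta/n$ on edges, and $m(\mathcal V_j)\ge1/(2B)$ for large $n$. Under Condition 2, use the given kernel and $\beta=1/B$.

In both cases the stationary mean offer is at least $\bar g(d)=\min\{nm(d),1\}$, and $\bar g(d)\ge c$ by Step 1. Proposition 2 gives $\mathbb E_dT\le k/(2\bar g(d))+C$. The average of $1/\bar g(d)$ is at most $1+\|m-\pi\|_{\rm TV}/c=1+o(1)$. Taking $k=2w-C'$ with $C'$ large proves the claim. ∎

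**Proof of Theorem 3(b).** The lower bound follows from part (a), since $\kappa\le H/2$ and $H\le r/s^r$.

For the upper bound, take a small $\eta$ with $1/\eta$ an integer, and the vectors of Lemma 1(c). The cover runs through $I$ windows of length $\ell=\lceil\eta k/(1-\eta)\rceil$. In window $i$ it uses the site-averaged kernel for $m_i$ with $\gamma=\eta$. Afterwards it uses $\nu^\circ$. Proposition 2 applies with $\beta=\eta^2c_0s/B$. Constants may now depend on $\eta$.

We have $m'(\mathcal V_j)/\beta\ge1/\eta$. By (9), window $i$ increases $O_t(d)$ by at least
$$k\min\{\eta nm_i(d),1\}-C\ \ge\ knv_i(d)-C.$$
Throughout window $i$, therefore,
$$(1-O_t(d)/k)_+\le n(v_i+\dots+v_I+v_\infty)(d)+C/k.$$
After the last window, the stationary mean offer is $nm^\circ(d)\ge c_0$. The remaining terms thus sum to at most $knv_\infty(d)/c_0+C$. Averaging over $d$, the delay is at most
$$\ell\Big(\sum_ii|v_i|+I|v_\infty|\Big)+\frac{k|v_\infty|}{c_0}+C\ \le\ k(\kappa+\eta)\Big(\frac1{1-\eta}+\frac\eta{c_0}\Big)+C.$$
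The risk is at most $1/k+o(1)$. Choose $k$ so that the delay bound equals $w$. The coefficient of $k$ tends to $\kappa$ as $\eta\to0$, uniformly over the networks considered, which completes the proof. ∎

## 9. Proofs of Lower Bounds

### 9.1 Lower Bound in Theorem 1(b)

Fix a strategy with delay at most $w$ and risk $q$, and let $k=\lfloor2w\rfloor$. Given the whole trajectory $X$, define
$$p_t=\mathbb P(T=t\mid X),\qquad L=\max_tp_t,\qquad e=\sum_{t\ge1}\Big|p_t-\frac{\mathbf 1\{t\le k\}}k\Big|.$$
The adversary can guess $X_t$ at a maximizing $t$, so $\mathbb EL\le q$.

*Step 1: a small cost forces a flat posterior.* Put $z=\sum_{t>k}p_t$ and $\lambda=kL$. The argument for (1), applied separately on $[0,k]$ and $[k,\infty)$, gives
$$\sum_ttp_t\ge\frac12+\frac{(1-z)^2+z^2}{2L}+zk.$$
Consequently,
$$\sum_ttp_t+\frac{k^2L}2\ge k+\frac12+\frac k2\cdot\frac{(\lambda-1+z)^2+z^2}\lambda.$$
Let $x=\max(\lambda,1)-1+z$. The last fraction is at least $x^2/(1+x)$, and
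$$\frac e2=\sum_{t\le k}(1/k-p_t)_+\le\sum_{t\le k}\big(\max(L,1/k)-p_t\big)=x.$$
Since $x^2/(1+x)$ is increasing and $e\le2$, the fraction is at least $e^2/8$. Taking expectations,
$$w+\frac{k^2q}2\ge k+\frac12+\frac{k\,\mathbb Ee^2}{16}. \tag{10}$$

*Step 2: the posterior cannot be too flat.* Choose $f$ with $\|f\|_\infty=1$ and $\|Pf\|_\infty=\sigma$. At a vertex $a$ with $|f(a)|=1$,
$$s-\sigma\le|Ff(a)|\le\sqrt{B\pi(f^2)}.$$
Thus $\pi(f^2)\ge s^2/B-o(1)$.

Let $S=\sum_{t=1}^kf(X_t)$ and $A=\mathbb ES^2/k$. Given $D$ and the past, the mean of $f(X_t)$ is at most $\sigma$ in absolute value. Uniformly over strategies, therefore,
$$\mathbb E[f(D)S]=o(1),\qquad A=\frac1k\sum_{t=1}^k\mathbb Ef(X_t)^2+o(1).$$

Since $D=X_T$, the quantity $\mathbb E[f(D)^2\mid X]$ is within $e$ of $k^{-1}\sum_{t\le k}f(X_t)^2$. Hence $A\ge s^2/B-\mathbb Ee-o(1)$. Likewise, $\mathbb E[f(D)\mid X]$ is within $e$ of $S/k$. Multiplying by $S$ and taking expectations gives
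$$A\le\mathbb E[|S|e]+o(1)\le\tfrac12(A+k\,\mathbb Ee^2)+o(1).$$
Combining the two bounds with $e\le ke^2+1/(4k)$, we obtain
$$2k\,\mathbb Ee^2\ge\frac{s^2}B-\frac1{4k}-o(1).$$
So $k\,\mathbb Ee^2\ge s^2/(4B)$ for large $w$ and $n$.

*Step 3: conclusion.* Let $\gamma=s^2/(32B)$ and $y=k+1-2w+\gamma\in(0,2)$. By (10), $k^2q\ge k+y$. Hence
$$\frac1q\le k-y+\frac4k=2w-1-\gamma+\frac4k.$$
This gives $\Gamma(w)\ge\gamma/2$ for large $w$. ∎

### 9.2 Lower Bounds in Theorem 2

Partition $\mathcal V$ into $J$ equal classes $\mathcal V_i$, indexed modulo $J$.

**Part (b).** Let $F(\cdot\mid a)$ be uniform outside the class of $a$. This matrix is doubly stochastic. Its rows have χ²-divergence $1/(J-1)$ from $\pi$, so $\Lambda=J-1$. Since $s=1/J$, the class of the next state is uniform under every action.

Let $Y$ count the visits to the class of $D$ at times $1,\dots,T$. Wald's identity gives $\mathbb EY=\mathbb ET/J\le w/J$. The adversary can guess the vertex seen on the $j$th visit to class $i$. A strategy with risk $q$ therefore has $\mathbb P(D\in\mathcal V_i,Y=j)\le q$, and so $\mathbb P(Y=j)\le Jq$. By (1), $w/J\ge\frac12(1+1/(Jq))$. This is the inequality $q\ge1/(2w-J)$. ∎

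**Part (c).** Let a step with action $a\in\mathcal V_i$ be of one of three kinds:

- with probability $s$, a *success*, which lands on $a$;
- with probability $s$, a *spill*, which is uniform on $\mathcal V_{i+1}$;
- with probability $1-2s$, a *scatter*, which is uniform on $\mathcal V$.

The corresponding $F$ is doubly stochastic. Its rows have χ²-divergence $(s/\varepsilon)^2(J-1)$, so $\Lambda=J-1$.

Call a time $t\le8w$ *marked* if, for some $i$, $X_t\in\mathcal V_i$ and $\mathcal V_{i+1}$ was visited during $1,\dots,t-1$. A scatter at time $t$ is marked with probability at most $(t-1)/J$. The expected number of marked times is thus at most $M=32w(s+w/J)$.

Each of the following events has probability at most $1/8$:

1. $T>8w$;
2. there are more than $8M$ marked times;
3. a spill or scatter lands on $D$ by time $8w$.

The first two bounds are Markov's inequality, and the third event has probability at most $8wJ/n$. Next, consider the first step with action $D$ that is not a scatter. The probability that it exists and is a success is at most $1/2$.

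With probability at least $1/8$, none of these four events occurs. The goal is then reached by a success that follows a spill from action $D$, so $T$ is marked. Guessing the vertex at a uniformly chosen marked time succeeds with probability at least $1/(64M)$, as claimed. ∎

### 9.3 Theorem 3(a) and Theorem 1(c)

The statements about $\kappa$ are in Lemma 1(b). For the risk bound, let $\omega=(H^2/w)^{1/3}$. We may assume $\omega\le1/4$.

Fix a nonzero $\zeta\ge0$, scaled so that $\pi(\zeta)=2w$. Write $\Psi=\Psi(\zeta)$ and $Y=\|\zeta\|_\infty$. Then $Y\ge2w$ and $Y^2\le2H\Psi$. Put
$$S=\sum_{t\ge1}(\zeta(X_t)-t)_+,\qquad U=(\zeta(D)-T)_+.$$
The adversary selects time $t$ with probability $(\zeta(X_t)-t)_+/S$ and guesses $X_t$. With the convention $0/0=0$, the risk $q$ of any strategy with delay at most $w$ satisfies
$$q\ge\mathbb E[U/S]\ge\frac{(\mathbb EU)^2}{\mathbb E[US]},\qquad\mathbb EU\ge\pi(\zeta)-w=w. \tag{11}$$

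Let $\ell=\lceil(Hw)^{1/3}\rceil$, and let $S_j\in[0,\ell Y]$ be the part of $S$ from times $j\ell<t\le(j+1)\ell$. Lemma 1(a) and the monotonicity of $h$ give
$$\sum_{j\ge0}\mathbb E[S_j\mid\mathcal H_{j\ell}]\le(\ell+H)\sum_{j\ge0}h\big((\zeta-j\ell)_+\big)\le\Psi':=\Big(1+\frac H\ell\Big)(\Psi+\ell Y).$$
Thus $S\le\Psi'+M$, where $M=\sum_j(S_j-\mathbb E[S_j\mid\mathcal H_{j\ell}])$ satisfies $\mathbb EM^2\le\sum_j\mathbb ES_j^2\le\ell Y\Psi'$. Since $\mathbb EU^2\le Y\,\mathbb EU$, the Cauchy–Schwarz inequality gives
$$\mathbb E[US]\le\Psi'\,\mathbb EU+Y\sqrt{\ell\Psi'\,\mathbb EU}\le\Psi'\big(\mathbb EU+\sqrt{2H\ell\,\mathbb EU}\big).$$

Finally, $H/\ell\le\omega$ and $\ell Y/\Psi\le H\ell/w\le2\omega^2$. By (11),
$$q\ge\frac{w/\Psi}{(1+\omega)(1+2\omega^2)(1+2\omega)}\ge\frac{1-4\omega}w\cdot\frac{\pi(\zeta)^2}{4\Psi(\zeta)}.$$
The last ratio is invariant under scaling of $\zeta$. Taking its supremum proves Theorem 3(a).

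On a complete graph $H\le1/s$. If $\Delta\ge\Delta_0>0$, we get $w\,\mathcal Q(w)\ge(1+\Delta_0^2)/2$ for large $w$. This proves Theorem 1(c), whose upper bound is immediate. ∎

## References

- Azar, Y., Broder, A., Karlin, A., Linial, N., and Phillips, S. (1996). Biased random walks. *Combinatorica* 16.
- Bloch, M. (2016). Covert communication over noisy channels: a resolvability perspective. *IEEE Trans. Inform. Theory* 62.
- Braun, C., Chatzikokolakis, K., and Palamidessi, C. (2009). Quantitative notions of leakage for one-try attacks. *Proc. MFPS*.
- Bukh, B., and Dubroff, Q. (2026). Faster random walks via infrequent steering. arXiv:2605.18712.
- Chen, H., and Yao, D. (1993). Dynamic scheduling of a multiclass fluid network. *Operations Research* 41.
- Erturk, M. S., and Xu, K. (2019). Anonymous stochastic routing. arXiv:1911.08875; *Stochastic Systems*, doi:10.1287/stsy.2021.0074.
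- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.
- Issa, I., Wagner, A., and Kamath, S. (2020). An operational approach to information leakage. *IEEE Trans. Inform. Theory* 66.
- Karabag, M., Ornik, M., and Topcu, U. (2018). Least inferable policies for Markov decision processes. arXiv:1809.06482.
- Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* 14.
- Santi, E., Chen, G., Gündüz, D., and Cohen, A. (2025). Covert adversarial actuators in finite MDPs. arXiv:2501.17002.
- Suttle, W., Milzman, J., Karabag, M., Sadler, B., and Topcu, U. (2025). Value of information-based deceptive path planning under adversarial interventions. arXiv:2503.24284.
- Tsitsiklis, J., and Xu, K. (2018). Delay-predictability trade-offs in reaching a secret goal. *Operations Research* 66.
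- Wang, L., Wornell, G., and Zheng, L. (2016). Fundamental limits of communication with low probability of detection. *IEEE Trans. Inform. Theory* 62.
- A square-root law for covert control of Markov decision processes. Preprint, arXiv:2612.48345.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

*Part (a).* Run the strategy for $\ell$ steps from $x$, and then return to $x$ in at least one further step and expected time at most $H$. The expected state–action counts of this cycle satisfy (2). Dividing by the expected length, which is at most $\ell+H$, gives an element of $\mathcal M$ and the first claim. With $\ell=0$ we obtain $m^{(x)}\in\mathcal M$ with $m^{(x)}(x)\ge1/H$. Applying this at a maximizer of $\zeta$ gives the second claim.

*Parts (b) and (c).* Since $\Psi$ is homogeneous of degree two, the supremum in (b) equals
$$\kappa^*=\sup_{\zeta\ge0}\,[\pi(\zeta)-\Psi(\zeta)].$$
By (a), $\kappa^*\le H/2$.

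Consider a fluid path of finite cost, with backlog $b_t(y)=(1/n-\int_0^tm_v(y)\,dv)_+$. The rates $a_t=-\dot b_t$ satisfy $0\le a_t\le m_t$ and $\int a_t\,dt=\pi$. The cost is $\int t|a_t|\,dt$. Since $t\ge\zeta(y)-(\zeta(y)-t)_+$, it is at least $\pi(\zeta)-\Psi(\zeta)$. Thus $\kappa\ge\kappa^*$.

Minimizing the sum in (c) is a feasible finite linear program. Dualizing the constraint $\sum_iv_i+v_\infty=\pi$ shows that its value is
$$\max_{\zeta\le I\eta}\Big[\pi(\zeta)-\eta\sum_{i\ge1}h\big((\zeta-i\eta)_+\big)\Big].$$
Put $\zeta'=(\zeta-\eta)_+$. Then $\pi(\zeta)\le\eta+\pi(\zeta')$, and the subtracted term is at least $\Psi(\zeta')$ by monotonicity. The value is therefore at most $\kappa^*+\eta$. In particular, an optimal solution has $|v_\infty|\le\eta(\kappa^*+\eta)$.

Now run $m_1,\dots,m_I$ for time $\eta$ each. Then drain the remainder in time $H|v_\infty|$, using the laws $m^{(x)}$. This path costs at most $\kappa^*+\eta+H|v_\infty|^2$. Letting $\eta\to0$ gives $\kappa=\kappa^*$, which proves (c) and the formula in (b).

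The total backlog $|b_t|$ is nonincreasing and 1-Lipschitz, with $|b_0|=1$. Also $|b_1|\ge\Delta$, because $\int_0^1m_v\,dv\in\mathcal M$. Hence
$$\kappa\ge\int_0^1\max(1-t,\Delta)\,dt+\frac{\Delta^2}2=\frac12+\Delta^2.$$
If $\Delta=0$, the constant path $m_v=\pi$ costs $1/2$. ∎

### A.2 Proof of Lemma 3

Choose integers $t_0\to\infty$ with $t_0^2\Delta\to0$. For $t_0$ steps, imitate the given strategy, replacing the fictitious action by a mixed action whose outcome law is within $\Delta$ of $\pi$. After that, aim at the goal until it is reached, if it has not been already. Then take uniformly random actions.

The first $t_0$ steps can be coupled with those of the enlarged model so that they differ with probability at most $t_0\Delta$. Thus $\mathbb P(T>t_0)\le w/t_0+t_0\Delta=o(1)$, and the delay is at most
$$w+t_0^2\Delta+\mathbb P(T>t_0)/s=w+o(1).$$
Outside the event $\{T>t_0\}$, the continuation after $t_0$ is generated without using $D$. The risk is therefore at most $q+t_0\Delta+\mathbb P(T>t_0)$. ∎

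### A.3 Proof of Corollary 1

The blow-ups are site networks with fixed $B$ and $r$, and their noise density is bounded below. The set $\mathcal M$ is convex and invariant under permutations within sites, so a point of $\mathcal M$ closest to $\pi$ can be taken uniform on each site. The possible site marginals do not depend on $n$. Hence neither does $\Delta$. By Theorem 3(a) and (c), the first two claims follow once we show that $\Delta=0$ is equivalent to (3).

We have $\pi\in\mathcal M$ exactly when every vertex can distribute a supply $s$ among its neighbors so that each $y$ receives
$$b(y)=1-\varepsilon\sum_{x\in\mathcal N(y)}\frac1{|\mathcal N(x)|}.$$
The total demand is $sn$. Condition (3) says that $b(S)\le s|\mathcal N(S)|$ for all $S$, which is clearly necessary. Applied to $\mathcal V\setminus\{y\}$, it gives $b(y)\ge0$. It is then sufficient by the max-flow min-cut theorem.

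Finally, the sum in (3) is at most $|\mathcal N(S)|$, so the right side of (3) is nonincreasing in $\varepsilon$. Thus (3) holds for all $\varepsilon<1$ exactly when it holds at $\varepsilon=1$. There it says that $\pi$ is stationary for the simple random walk, which on a connected graph is equivalent to regularity. ∎
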